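\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{ass}{Assumption}
\DeclareMathOperator{\EX}{\mathbb{E}}
\DeclareMathOperator{\PR}{\mathbb{P}}
\DeclareMathOperator{\sat}{sat}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\sg}{\varsigma}

\begin{document}
\title{Rate control of an epidemic with distributed delay:\\ global stability under an exponential moment condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An epidemic can be regulated by making restrictions proportional to a delayed estimate of the rate of new infections. For a constant susceptible population with recovery rate $\gamma$, Galante, Ravazzi, Garetto and Leonardi showed that this loop is locally stable when the delay is constant and smaller than $\pi/(2\gamma)$, and they gave a spectral test of local stability for distributed delays. We study the same model without linearizing it. For every reproduction number $\mathcal R_0>1$, the equilibrium is globally asymptotically stable whenever the delay $\tau$ satisfies $\EX[(\gamma\tau-1)e^{\gamma\tau}]\le(\pi/2-1)e^{\pi/2}$. The delay may be unbounded, and the constant is optimal. The proof compares the epidemic with a single solution of Wright's equation and then applies the theorem of van den Berg and Jaquette. Under the same condition, the incidence approximately tracks its target when the susceptible population varies slowly. We also show that, if restrictions have no upper cap, the largest bound on the mean delay that guarantees global stability is $(4+o(1))\ln\mathcal R_0/(\gamma\mathcal R_0)$ as $\mathcal R_0\to\infty$. In particular, for large $\mathcal R_0$, local stability does not imply global stability.
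\end{abstract}

\section{Introduction}
During a pandemic, restrictions are decided on the basis of data that describe the past. Infections come to light days after they occur, counts are smoothed, and rules take effect gradually. The signal that closes the control loop is therefore an average over a range of delays.

A decision-maker needs to know whether a feedback rule will bring the incidence to its target from the current state of the epidemic. After an outbreak that state is far from equilibrium, where a first-order analysis gives no information. In this study, we address this question for the Rate Control proposed by Galante, Ravazzi, Garetto and Leonardi \cite{GRGL}.

\subsection{Epidemic control with feedback delay}
The limits that reporting delays impose on mitigation were examined with linear control theory in \cite{Casella}. Predictor feedback is used in \cite{Molnar} to compensate measurement delays, while \cite{Breda} determines the viable states of a delayed SIR model under an intensive care constraint.

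The Rate Control of \cite{GRGL} needs neither prediction nor optimization. Its analysis there treats the susceptible population as constant. Theorem~1 of \cite{GRGL} identifies $\pi/(2\gamma)$ as the critical constant delay for local stability, where $1/\gamma$ is the mean infectious period. Theorem~2 of \cite{GRGL} gives local stability for a distributed delay $\tau$ when all roots of
\begin{equation}\label{eq:char}
z+\gamma\EX[e^{-z\tau}]=0
\end{equation}
have negative real part. This spectral condition is known to hold for every distribution with $\gamma\EX[\tau]<\pi/2$; see \cite{BC}.

\subsection{Global stability of delayed negative feedback}
If the delay is constant and the saturation of the controller is ignored, the reciprocal of the number of infected contacts obeys the delayed logistic equation, also known as Wright's equation. Wright \cite{Wright} proved its global stability for normalized delays up to $3/2$. The range was extended to $1.5706$ in \cite{BCKN}, and to the conjectured value $\pi/2$ by van den Berg and Jaquette \cite{vdBJ}. Both proofs are computer-assisted. For a constant delay and a smooth decreasing feedback with negative Schwarzian derivative, the bound $37/24$ is obtained in \cite{DHKT}.

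These results do not cover distributed delays. The closest result known to us that does is the $3/2$ theorem of Liz, Tkachenko and Trofimchuk \cite{LTT}. Applied to Rate Control, it gives global attractivity when the whole delay distribution is supported in $[0,3/(2\gamma)]$.

\subsection{Main contribution}
With a constant susceptible population, we prove that Rate Control is globally asymptotically stable, for every $\mathcal R_0>1$, provided that
\begin{equation}\label{eq:M}
\EX\big[(\gamma\tau-1)e^{\gamma\tau}\big]\le\Big(\frac\pi2-1\Big)e^{\pi/2}
\end{equation}
(Theorem~\ref{thm:global}). The right-hand side cannot be increased. The condition holds for every distribution supported in $[0,\pi/(2\gamma)]$, and also for many with unbounded support. It is sufficient, but not necessary. Under \eqref{eq:M}, we also obtain approximate tracking of the target when the susceptible population drifts slowly (Theorem~\ref{thm:slow}). This justifies the time-scale separation invoked in \cite{GRGL}.

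The linear theory suggests that \eqref{eq:M} could be replaced by $\gamma\EX[\tau]\le\pi/2$. We show that this is false. For the controller of \cite{GRGL}, which has no upper cap, the global margin for the mean delay is asymptotic to $4\ln\mathcal R_0/(\gamma\mathcal R_0)$ as $\mathcal R_0\to\infty$ (Theorem~\ref{thm:mean}).

Our proof of Theorem~\ref{thm:global} uses \cite{vdBJ} as a black box, so it is not a new proof of Wright's conjecture. The preliminary bounds adapt Wright's estimates \cite{Wright}, and the idea of comparing solutions of delay equations in a phase plane is due to Kaplan and Yorke \cite{KY}. What we add is a way to carry the comparison through an arbitrary averaging of the past. We construct a solution of the critical equation whose rising and falling arcs bound convex regions of the phase plane, and we use the fact that averaging preserves such regions.

\subsection{Outline of the paper}
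Section~\ref{sec:model} recalls the model and reduces global stability to a property of bounded solutions defined for all times. Section~\ref{sec:global} proves the global criterion and derives its consequences. Section~\ref{sec:mean} examines what can be guaranteed from the mean delay alone. Section~\ref{sec:conc} collects our conclusions. The Appendix establishes the properties of the comparison solution.

\section{Base model}\label{sec:model}
\subsection{Rate Control with feedback delay}
We adopt the model of \cite{GRGL}. A population of size $N$ is divided into classes with contact rate $r$, death probability $p$ and frequency $f_{r,p}$. Let $S_{r,p}$ and $I_{r,p}$ count the susceptible and infected members of a class, and put
\[
S_j=\sum_{r,p}r^jS_{r,p}\quad(j=1,2),\qquad \widetilde I=\sum_{r,p}rI_{r,p}.
\]
With infection strength $\sigma$, the uncontrolled rate of new infections and the reproduction number are
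\[
\lambda_U=\frac{\sigma\widetilde I S_1}{N\EX[r]},\qquad \mathcal R=\frac{\sigma S_2}{\gamma N\EX[r]}.
\]
Restrictions of level $\rho\ge1$ reduce the incidence to $\lambda=\lambda_U/\rho$. Given a target $\lambda_C$, the closed loop is
\begin{equation}\label{eq:loop}
\dot{\widetilde I}=\gamma\Big(\frac{\mathcal R}{\rho}-1\Big)\widetilde I,\qquad
\rho(t)=\min\Big\{\rho_{\max},\ \max\Big\{1,\frac{\EX[\lambda_U(t-\tau)]}{\lambda_C}\Big\}\Big\}.
\end{equation}
Here $\tau$ has an arbitrary fixed distribution on $[0,\infty)$. The expectation denotes integration against this distribution, so the dynamics are deterministic. The controller of \cite{GRGL} corresponds to $\rho_{\max}=\infty$; we also allow a finite cap. The history of $\lambda_U$ on $(-\infty,0]$ is any bounded, continuous, nonnegative function with $\lambda_U(0)>0$.

\begin{ass}\label{ass:const}
We have $S_{r,p}\equiv Nf_{r,p}$, so that $\mathcal R\equiv\mathcal R_0=\sigma\EX[r^2]/(\gamma\EX[r])$, and $1<\mathcal R_0<\rho_{\max}\le\infty$.
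\end{ass}

Under Assumption~\ref{ass:const}, the positive equilibrium is $\widetilde I^*=\lambda_C\EX[r^2]/(\gamma\EX[r])$. We call it \emph{globally asymptotically stable} if it attracts every solution and is Lyapunov stable under uniformly small perturbations of the history.

In all proofs, time is measured in units of $1/\gamma$, so that $\gamma=1$. With $R=\mathcal R_0$, the function $X=\widetilde I/\widetilde I^*$ satisfies
\begin{equation}\label{eq:X}
\dot X=gX,\qquad g=\sat\Big(\frac1W-1\Big),\qquad W(t)=\EX[X(t-\tau)],
\end{equation}
where $\sat$ is the projection onto $[R/\rho_{\max}-1,\,R-1]$. The growth rate $g$ is a bounded Lipschitz function of $W\ge0$. Hence solutions exist for all $t\ge0$, are unique and positive, and depend continuously on the history. We always have $g>-1$.

\subsection{Reduction to complete solutions}
We call a solution of \eqref{eq:X} \emph{complete} if it solves the equation on all of $\mathbb R$ and $0<\inf X\le\sup X<\infty$. Two properties of complete solutions will be used repeatedly.
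\begin{itemize}
\item We have $\dot W(t)=\EX[\dot X(t-\tau)]$. Thus any constant upper or lower bound on $g$ is also a bound on $\dot W/W$.
\item When estimating $\sup X$ or $\inf X$, we may assume that it is attained, and then $W=1$ at that time. Indeed, by the Arzel\`a--Ascoli and dominated convergence theorems, suitable translates of $X$ converge to a complete solution that obeys the same bounds and attains this value.
\end{itemize}

The next lemma allows the susceptible population to vary. Put $Z=\lambda_U/\lambda_C$ and consider the conditions
\begin{gather}
Z\le C\ \text{ on }(-\infty,0],\qquad Z(0)\ge1/C,\label{eq:init}\\
R_-\le\mathcal R\le R_+\quad\text{and}\quad|\dot S_j|\le\eta S_j\ \ (j=1,2)\quad\text{on }[0,t_{\max}].\label{eq:slow}
\end{gather}

\begin{lemma}[Reduction]\label{lem:red}
Let $1<R_-\le R_+<\rho_{\max}$. Suppose that $X\equiv1$ is the only complete solution of \eqref{eq:X} for each $R\in[R_-,R_+]$. Then, given $C>1$ and $\varepsilon>0$, there are $T,\eta>0$, independent of $t_{\max}$, such that \eqref{eq:loop}, \eqref{eq:init} and \eqref{eq:slow} imply
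\[
|Z/\mathcal R-1|\le\varepsilon\quad\text{and}\quad|\lambda/\lambda_C-1|\le\varepsilon\qquad\text{on }[T,t_{\max}].
\]
In particular, under Assumption~\ref{ass:const} with $\mathcal R_0\in[R_-,R_+]$, the equilibrium is globally asymptotically stable.
\end{lemma}
\begin{proof}
We have $\dot Z/Z=\mathcal R/\rho-1+\dot S_1/S_1$. Fix $\rho_1\in(R_+,\rho_{\max})$ and let $\eta<\min\{R_--1,\,1-R_+/\rho_1\}$. Then $|\dot Z|\le aZ$ with $a=R_++1$.

Choose $T_1$ with $\PR(\tau\le T_1)\ge1/2$. For $t\ge T_1$ we have $\EX[Z(t-\tau)]\ge e^{-aT_1}Z(t)/2$, so $\dot Z<0$ whenever $Z\ge2\rho_1e^{aT_1}$. Hence $Z\le C_1:=\max\{C,2\rho_1\}e^{aT_1}$. Next choose $T_2$ with $C_1\PR(\tau>T_2)\le1/2$. For $t\ge T_2$ we have $\EX[Z(t-\tau)]\le e^{aT_2}Z(t)+1/2$, so $\rho=1$ and $\dot Z>0$ whenever $Z\le e^{-aT_2}/2$. Hence $Z\ge\min\{1/C,1/2\}e^{-aT_2}$ on $[0,t_{\max}]$.

If the claim fails, there are solutions $Z_k$, with $\eta_k\to0$, that violate it at times $t_k\to\infty$. Along a subsequence, $\mathcal R_k(t_k+\cdot)$ tends to a constant $R\in[R_-,R_+]$ and $Z_k(t_k+\cdot)/R$ tends to a function $X$, locally uniformly on $(-\infty,0]$. By dominated convergence, $X$ solves \eqref{eq:X} there. The bounds above, applied also to its forward continuation, show that $X$ is complete. So $X\equiv1$, and both $Z_k(t_k)$ and $\rho_k(t_k)$ tend to $R$. Since $\lambda/\lambda_C=Z/\rho$, this is a contradiction.

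Under Assumption~\ref{ass:const} we have thus shown that $X(t)\to1$, uniformly over the histories satisfying \eqref{eq:init}. Lyapunov stability follows from this and from continuous dependence on $[0,T]$.
\end{proof}

\section{Global stability of Rate Control}\label{sec:global}
In this section and in the Appendix we use the constants
\[
h=\frac\pi2,\qquad\beta=0.62,\qquad u=0.57,\qquad\alpha=e^u-1=0.768\ldots
\]

\subsection{Averaging and a priori bounds}
Condition \eqref{eq:M} enters the proof only through the following observation.

\begin{lemma}[Averaging]\label{lem:avg}
Assume \eqref{eq:M}. Let $H:[0,\infty)\to\mathbb R$ be nondecreasing and locally Lipschitz. Suppose that, for some $K\ge0$, we have $H'(s)\ge Kse^s$ for $s<h$ and $H'(s)\le Kse^s$ for $s>h$. Then $\EX[H(\tau)]\le H(h)$. In particular, this holds if $H'(s)/(se^s)$ is nonincreasing.
\end{lemma}
\begin{proof}
Integration from $h$ to $s$ gives $H(s)-H(h)\le K\big((s-1)e^s-(h-1)e^h\big)$ for every $s\ge0$. Take expectations.
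\end{proof}

Define
\[
U(b)=\int_0^h(1-e^{-bs})\diff s=h-\frac{1-e^{-bh}}{b},\qquad
B(v)=1-\exp\Big(\frac v2-h(e^v-1)\Big).
\]
Table~\ref{tab:bounds} lists the values that we need, rounded upward. Its last column shows that $U(\beta)\le u$ and $B(u)\le\beta$.

\begin{table}[ht]
\centering
\caption{Successive a priori bounds}\label{tab:bounds}
\begin{tabular}{lccccc}
\hline\hline
$b$ & 1 & 0.77 & 0.68 & 0.64 & 0.62\\
$v$, an upper bound for $U(b)$ & 0.78 & 0.66 & 0.61 & 0.581 & 0.57\\
upper bound for $B(v)$ & 0.77 & 0.68 & 0.64 & 0.62 & 0.61\\
\hline\hline
\end{tabular}
\end{table}

\begin{lemma}[A priori bounds]\label{lem:apriori}
Assume \eqref{eq:M}. Every complete solution satisfies $g\ge-\beta$ and $X\ge e^{-u}$.
\end{lemma}
\begin{proof}
Suppose that $g\ge-b$ with $b>0$, and let $X$ attain its infimum at $t$. Then $W(t)=1$, so $W(t-s)\le e^{bs}$ and $g(t-s)\ge-(1-e^{-bs})$ for $s\ge0$. Hence $X(t-s)\le X(t)e^{F(s)}$, where $F(s)=\int_0^s(1-e^{-bx})\diff x$. For $H=e^F$, the ratio $H'(s)/(se^s)$ is the product of the positive nonincreasing functions $F'(s)/s$ and $e^{F(s)-s}$. Lemma~\ref{lem:avg} gives $1=W(t)\le X(t)e^{F(h)}$. Thus $X\ge e^{-U(b)}$.

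Suppose next that $X\ge e^{-v}$ with $v>0$, so that $g\le a:=e^v-1$. Let $X$ attain its supremum at $t$. Then $W(t-s)\ge e^{-as}$, and convexity of the exponential yields
\[
g(t-s)\le\min\{a,\,e^{as}-1\}\le a\min\{1,\,as/v\}=:G'(s).
\]
With $G(0)=0$, we have $X(t-s)\ge X(t)e^{-G(s)}$ and $G(h)=ah-v/2$. Since $G'(s)/s$ is nonincreasing, Lemma~\ref{lem:avg} applies to $H=-e^{-G}$ and gives $1\ge X(t)e^{-G(h)}$. Thus $W\le e^{G(h)}$ everywhere, and $g\ge-B(v)$.

Start from $b=1$ and alternate these two implications along Table~\ref{tab:bounds}.
\end{proof}

\subsection{The comparison solution}
Let $y>-1$ be defined by
\begin{equation}\label{eq:wright}
y(t)=e^{\min\{\beta t,u\}}-1\quad(0\le t\le h),\qquad
\dot y(t)=-(1+y(t))\,y(t-h)\quad(t\ge h).
\end{equation}
The function $Y=1/(1+y)$ satisfies $\dot Y(t)=Y(t)\big(1/Y(t-h)-1\big)$ for $t\ge h$. It describes the unsaturated loop with the critical constant delay.

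We use the following result \cite[Theorem~1.5]{vdBJ}: \emph{if $0<a\le\pi/2$, every solution $x>-1$ of $\dot x(t)=-a\,x(t-1)(1+x(t))$ with continuous initial data tends to zero.} Applied to $x(t)=y(ht)$, it shows that
\begin{equation}\label{eq:Ylimit}
Y(t)\to1\qquad\text{as }t\to\infty.
\end{equation}

Let $0=t_0<t_1<\cdots$ be the zeros of $y$. For each $n$ put $\sg=(-1)^n$, $L=t_{n+1}-t_n$ and
\[
\phi(t)=\sg\,y(t_n+t),\qquad\Phi(t)=Y(t_n+h+t)\qquad(0\le t\le L).
\]
We attach the index $n$ to these objects only when needed, and we set $\Phi(t)=\Phi(0)$ for $t<0$. By construction,
\begin{equation}\label{eq:arc}
\Phi'=\sg\,\phi\,\Phi\ \text{ on }[0,L],\qquad
\phi(t)=\sg\Big(\frac1{\Phi(t-h)}-1\Big)\ \text{ on }[h,L].
\end{equation}
So $\Phi$ is a rising arc of $Y$ for even $n$, and a falling arc for odd $n$. Finally, let $h_0=u/\beta<h$, and let $h_n=h$ for $n\ge1$. The following proposition is proved in the Appendix.

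\begin{proposition}[Shape of the arcs]\label{prop:shape}
The function $y$ has infinitely many zeros, and the following statements hold for every $n$.
\begin{enumerate}
\item[(i)] We have $L>h$. The function $\phi$ is positive on $(0,L)$, strictly increasing on $[0,h_n]$, constant on $[h_n,h]$ and strictly decreasing on $[h,L]$.
\item[(ii)] The function $V$, defined on the range of $\Phi$ by $V(\Phi(t))=|\Phi'(t)|$, is concave.
\item[(iii)] If \eqref{eq:M} holds, then $\sg\EX[\Phi(\theta-\tau)]\ge\sg\,\Phi(\theta-h)$ for $h\le\theta\le L$.
\end{enumerate}
\end{proposition}

\subsection{Global stability with a delay distribution}
\begin{theorem}[Global stability with delay distribution]\label{thm:global}
Under Assumption~\ref{ass:const}, if
\[
\EX\big[(\gamma\tau-1)e^{\gamma\tau}\big]\le\Big(\frac\pi2-1\Big)e^{\pi/2},
\]
then $\widetilde I^*$ is globally asymptotically stable, and $\lambda(t)\to\lambda_C$ along every solution. For every admissible $\mathcal R_0$ and $\rho_{\max}$, the statement becomes false if the right-hand side is increased.
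\end{theorem}
\begin{proof}
A larger right-hand side would admit a constant delay $d>\pi/2$. For such a delay \eqref{eq:char} has a root with positive real part, and the equilibrium is unstable. This proves the last assertion.

By Lemma~\ref{lem:red}, it remains to show that any complete solution $X$ is identically~$1$. Write $\omega=\sg(1/W-1)$, and note that $\sg g\le\max\{0,\omega\}$. We prove the following two statements by induction on $n$:
\begin{itemize}
\item[$(A_n)$] $\sg X(t)\ge\sg\,\Phi(0)$ for all $t$;
\item[$(B_n)$] if $0\le s'\le s\le h_n$ and $\omega(t)\ge\phi(s)$, then $\omega(t-s')\ge\phi(s-s')$.
\end{itemize}
The statements $(A_n)$ bound $X$ alternately from below and from above by $Y(t_n+h)$. By \eqref{eq:Ylimit}, they force $X\equiv1$.

For $n=0$, Lemma~\ref{lem:apriori} gives $X\ge e^{-u}=\Phi(0)$ and $W(t-s')\le e^{\beta s'}W(t)$. These yield $(A_0)$ and $(B_0)$.

Assume $(A_n)$ and $(B_n)$. Define the \emph{phase} $\theta(t)\in[0,L]$ by $\Phi(\theta(t))=X(t)$, setting $\theta(t)=L$ if $\sg X(t)>\sg\,\Phi(L)$. It is continuous, and $\dot\theta=\sg g/\phi(\theta)$ wherever $0<\theta<L$. We first show that $\dot\theta\le1$ at all such times.

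\emph{Step 1: phases in $(0,h]$.} We may assume $\sg g(t)>0$. By $(A_n)$ we have $\sg W\ge\sg\,\Phi(0)$, so $\sg g(t)\le\omega(t)\le\phi(h)$. Choose $s\in(0,h_n]$ with $\phi(s)=\sg g(t)$. By $(B_n)$, $\omega(t-s')\ge\phi(s-s')$ for $0\le s'\le s$. The number $\sg\phi(s-s')$ lies between $0$ and $g(t)$, so it is fixed by $\sat$. Since $\sat$ is monotone, $\sg g(t-s')\ge\phi(s-s')$. Integrating and using $(A_n)$, we get
\[
\sg\ln X(t)\ge\sg\ln\Phi(0)+\int_0^s\phi=\sg\ln\Phi(s).
\]
Thus $\theta(t)\ge s$. If $\theta(t)\le h$, then $\sg g(t)=\phi(s)\le\phi(\theta(t))$, that is, $\dot\theta(t)\le1$.

\emph{Step 2: phases in $(h,L)$.} Let $\theta_0\in[h,L]$ be the largest number such that $\dot\theta\le1$ whenever $0<\theta<\theta_0$, and suppose that $\theta_0<L$. For small $\eta>0$, let $J=[\theta_0,\theta_0+\eta]\subset[h,L)$. Let $\Lambda\ge0$ be the least number such that $\dot\theta\le1+\Lambda$ whenever $\theta\in J$. It is finite because $g$ is bounded and $\min_J\phi>0$.

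Fix $t$ with $\theta(t)\in J$. To climb from a lower level $\vartheta$ to $\theta(t)$, the phase needs a time of at least $\theta(t)-\vartheta-\Lambda\eta$. Hence
\[
\theta(t-s)\ge\theta(t)-s-\Lambda\eta\qquad\text{for all }s\ge0.
\]
Let $c_1$ be the Lipschitz constant of $\Phi$. By Proposition~\ref{prop:shape}(iii),
\[
\sg W(t)\ge\sg\EX[\Phi(\theta(t)-\tau)]-c_1\Lambda\eta\ge\sg\,\Phi(\theta(t)-h)-c_1\Lambda\eta.
\]
Both $W$ and $\Phi$ are bounded away from zero. So \eqref{eq:arc} gives $\omega(t)\le\phi(\theta(t))+c_2\Lambda\eta$, with $c_2$ independent of $t$ and $\eta$. It follows that $\Lambda\le c_2\Lambda\eta/\min_J\phi$. For small $\eta$ this forces $\Lambda=0$, contrary to the choice of $\theta_0$. Therefore $\theta_0=L$, and
\begin{equation}\label{eq:speed}
\theta(t-s)\ge\theta(t)-s\qquad(t\in\mathbb R,\ s\ge0).
\end{equation}

\emph{Step 3: no overshoot.} If $\theta(t)=L$, then \eqref{eq:speed} and Proposition~\ref{prop:shape}(iii) give $\sg W(t)\ge\sg\,\Phi(L-h)=\sg$. Hence $\sg\dot X(t)\le0$. Suppose that $\sg X(t')>\sg\,\Phi(L)$ for some $t'$. Then $\sg X\ge\sg X(t')$ on $(-\infty,t']$, and so $\sg W\ge\sg X(t')>\sg$ there. Thus $\sg g$ is bounded above by a negative constant on this half-line. This is impossible because $\ln X$ is bounded. Since $\Phi_n(L_n)=\Phi_{n+1}(0)$, we have proved $(A_{n+1})$.

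\emph{Step 4: averaging.} We now know that $X$ takes its values in the range of $\Phi$ and that $\sg\dot X\le V(X)$. At the endpoints of that range the inequality holds because $\dot X=0$. By Proposition~\ref{prop:shape}(ii) and Jensen's inequality,
\[
\sg\dot W(t)\le\EX[V(X(t-\tau))]\le V(W(t)).
\]
So the phase $\theta_W=\Phi^{-1}(W)$ also satisfies \eqref{eq:speed}. For $0\le s\le h$ we have $\Phi(L-h+s)=Y(t_{n+1}+s)$. Hence $\omega_{n+1}(t)\ge\phi_{n+1}(s)$ is equivalent to $\theta_W(t)\ge L-h+s$, and $(B_{n+1})$ follows.
\end{proof}

The next two corollaries make the criterion explicit for common delay distributions.

\begin{corollary}[Constant and bounded delays]
Under Assumption~\ref{ass:const}, the equilibrium is globally asymptotically stable for every delay distribution supported in $[0,\pi/(2\gamma)]$. For a constant delay $d$, it is globally asymptotically stable if and only if $d\le\pi/(2\gamma)$.
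\end{corollary}
\begin{proof}
The function $(s-1)e^s$ is increasing on $[0,\infty)$, and larger constant delays are unstable.
\end{proof}

\begin{corollary}[Tilted mean and shifted gamma delays]
Under Assumption~\ref{ass:const}, the equilibrium is globally asymptotically stable if $\EX[\tau e^{\gamma\tau}]$ is finite and
\[
\frac{\EX[\tau e^{\gamma\tau}]}{\EX[e^{\gamma\tau}]}\le\frac{\pi}{2\gamma}.
\]
If $\tau-d$ has a gamma distribution with shape $k$ and rate $\delta>\gamma$, this condition reads $d+k/(\delta-\gamma)\le\pi/(2\gamma)$. The case $k=1$ is the shifted exponential delay considered in \cite{GRGL}.
\end{corollary}
\begin{proof}
We have $(s-1)e^s-(h-1)e^h\le h(s-h)e^s$. Indeed, the right side minus the left side vanishes at $h$ and has derivative $(h-1)(s-h)e^s$. Taking expectations gives \eqref{eq:M}. Weighting a gamma density by $e^{\gamma s}$ changes its rate from $\delta$ to $\delta-\gamma$.
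\end{proof}

\begin{remark}[A weekly moving average]
Take $1/\gamma=8$ days, as in \cite{GRGL}, and let the controller use a seven-day average that becomes available after $d$ days. Then $\tau$ is uniform on $[d,d+7]$. For $d=8.5$, the left side of \eqref{eq:M} is $2.60\ldots$, while the right side is $2.74\ldots$ So every lag $d\le8.5$ days gives global stability. The criterion of \cite{LTT} covers $d\le5$ days, and local stability is lost at $d\approx9.45$ days.
\end{remark}

\begin{remark}[The condition is not necessary]
For an exponential delay of any rate $\delta$, complete solutions satisfy $\dot W=\delta(X-W)$. The standard Volterra-type function $\delta(X-1-\ln X)-\int_1^W\sat(1/w-1)\diff w$ has derivative $\delta(W-1)g\le0$. LaSalle's principle and Lemma~\ref{lem:red} then give global stability, even when \eqref{eq:M} fails.
\end{remark}

\subsection{Slowly varying susceptible population}
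In a finite population, infections, vaccinations and loss of immunity all change $S_{r,p}$. We can now dispense with Assumption~\ref{ass:const}, provided that these changes are slow.

\begin{theorem}[Time-scale separation]\label{thm:slow}
Assume \eqref{eq:M}, and fix $1<R_-\le R_+<\rho_{\max}$, $C>1$ and $\varepsilon>0$. There are $T,\eta>0$, independent of $t_{\max}$, such that every solution of \eqref{eq:loop} satisfying \eqref{eq:init} and \eqref{eq:slow} obeys
\[
|\lambda(t)-\lambda_C|\le\varepsilon\lambda_C\qquad\text{for all }t\in[T,t_{\max}].
\]
\end{theorem}
\begin{proof}
The proof of Theorem~\ref{thm:global} verifies the hypothesis of Lemma~\ref{lem:red} for every $R\in[R_-,R_+]$.
\end{proof}

\section{A comparison with the mean delay criterion}\label{sec:mean}
In this section Assumption~\ref{ass:const} holds and $\rho_{\max}=\infty$, as in \cite{GRGL}. We first show how a light but long tail of late reports can sustain epidemic waves. The tail keeps restrictions in force long after a peak, and drives the infection to a very low level. When the peak is finally forgotten, restrictions are lifted completely, and the epidemic overshoots again.

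\begin{proposition}[Recurrent waves]\label{prop:waves}
Let $\gamma=1$, $R>2$ and $0<\epsilon\le1/2$. Let $\tau=d$ with probability $1-\epsilon$, and let $\tau$ be uniform on $[d,d+L]$ otherwise, where $L\ge1$. Put $M=2L/\epsilon$ and assume that
\begin{equation}\label{eq:waves}
(R-2)d\ge1+\ln(2RM),\qquad L\ge1+2\ln(2RM)+4R\ln(4R).
\end{equation}
Then every solution of \eqref{eq:X} whose history is bounded by $1/(2R)$ satisfies $\limsup_{t\to\infty}X\ge M$ and $\liminf_{t\to\infty}X\le1/(2R)$.
\end{proposition}
\begin{proof}
Call $t_*$ a \emph{restart} if $X(t_*)=1/(2R)$ and $W\le1/R$ on $[t_*,t_*+d]$. We have $g=R-1$ whenever $W\le1/R$. So $X$ reaches $1/(2R)$, and the first time $t\ge0$ at which it does so is a restart, because $\tau\ge d$. It suffices to show that each restart is followed by a value $X\ge M$ and then, at least $L$ time units after $t_*$, by another restart.

Let $t_*$ be a restart and put $t_0=t_*+2d$. Then $X(t_*+d)=e^{(R-1)d}/(2R)$. Since $g>-1$, the first condition in \eqref{eq:waves} gives $X\ge M$ on $[t_0-d,t_0+1]$. For $t\in[t_0,t_0+d+1]$, the atom at $d$ gives $W\ge(1-\epsilon)M\ge2$. For $t\in[t_0+d+1,t_0+d+L]$, the uniform part gives $W\ge\epsilon M/L=2$.

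Let $[t_0,t_1]$ be the maximal interval starting at $t_0$ on which $W\ge2$. On it $g\le-1/2$, so $t_1$ is finite. Moreover $t_1\ge t_0+d+L$ and $W(t_1)=2$. Keeping only the delays in $[d+L-1,d+L]$, we get $2\ge(\epsilon/L)e^{(L-1)/2}X(t_1)$. By the second condition in \eqref{eq:waves},
\begin{equation}\label{eq:trough}
X(t_1)\le Me^{-(L-1)/2}\le\frac{e^{-2R\ln(4R)}}{2R}.
\end{equation}

Let $t_2\le\infty$ be the first time after $t_1$ at which $X=1/(2R)$. Take $t\in[t_1,t_2+d]$ and $s\in[d,d+L]$. If $t-s\le t_1$, then $X(t-s)\le e^{-(t-t_1)/2}X(t_1-s)$. Otherwise $X(t-s)\le1/(2R)$. Therefore
\[
W(t)\le2e^{-(t-t_1)/2}+\frac1{2R}\qquad(t_1\le t\le t_2+d).
\]
The right side is at most $1/R$ once $t-t_1\ge2\ln(4R)$, so $t_2$ is finite. By \eqref{eq:trough} and $g<R$, we have $t_2-t_1\ge2\ln(4R)$. Hence $t_2$ is a restart.
\end{proof}

Let $\bar d(\mathcal R_0)$ be the supremum of the numbers $m\ge0$ such that the equilibrium is globally asymptotically stable for every delay distribution with $\EX[\tau]\le m$. The corresponding margin for the linearized loop is $\pi/(2\gamma)$, whatever the value of $\mathcal R_0$ \cite{BC}.

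\begin{theorem}[Global margin for the mean delay]\label{thm:mean}
Under Assumption~\ref{ass:const} with $\rho_{\max}=\infty$,
\[
\bar d(\mathcal R_0)=(4+o(1))\,\frac{\ln\mathcal R_0}{\gamma\mathcal R_0}\qquad\text{as }\mathcal R_0\to\infty.
\]
Moreover, for every sufficiently large $\mathcal R_0$ there is a compactly supported delay distribution for which all roots of \eqref{eq:char} have negative real part, but no solution with a sufficiently small history converges.
\end{theorem}
\begin{proof}
\emph{Upper bound.} In Proposition~\ref{prop:waves} take
\[
L=5R\ln R,\qquad\epsilon=\frac1{RL},\qquad d=\frac{1+\ln(2RM)}{R-2}.
\]
Then $2RM=100R^4\ln^2R$, and \eqref{eq:waves} holds for large $R$. The mean delay is $d+1/(2R)=(4+o(1))\ln R/R$. Once it is at most $1$, a root of \eqref{eq:char} with $\operatorname{Re}z\ge0$ would satisfy
\[
|z+1|=|1-\EX[e^{-z\tau}]|\le|z|\EX[\tau]\le|z|,
\]
which is impossible. This also proves the last assertion.

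\emph{Lower bound.} Fix $\delta\in(0,1)$ and suppose that $\EX[\tau]\le(4-2\delta)\ln R/R$. Let $X$ be a complete solution. By Lemma~\ref{lem:red}, it suffices to prove that $X\equiv1$ when $R$ is large in terms of $\delta$. Implied constants below depend only on $\delta$. Put
\[
T=(4-\delta)\frac{\ln R}R,\qquad\Lambda=\frac1{2T},\qquad A=\frac{4e}\delta,\qquad M=\sup X.
\]
Markov's inequality gives $\PR(\tau\le T)\ge\delta/4$, so
\begin{equation}\label{eq:markov}
W(t)\ge\frac eA\min_{[t-T,t]}X.
\end{equation}

\emph{Step 1: height of the peaks.} Let $X(t)=M$, so that $W(t)=1$. By \eqref{eq:markov}, $X\le A/e$ somewhere in $[t-T,t]$. Since $\dot W\le RW$, we have $g(t-s)\le\min\{R,e^{Rs}\}$. The integral of this bound over $[0,T]$ is at most $1+RT-\ln R$. Hence $M\le AR^{3-\delta}$.

\emph{Step 2: peaks are rare.} Suppose that $X(t_0)>A$. Whenever $X\ge A$ on $[t-T,t]$, \eqref{eq:markov} gives $g(t)\le-1/2$. So there is a last time $t_1<t_0$ with $X(t_1)=A$, and $t_0-t_1\le T+2\ln M$. At that time $g\ge0$, so $W(t_1)\le1$. By \eqref{eq:markov}, $\ln X$ increases by at least $1$ within $[t_1-T,t_1]$. Thus $g(t_2)\ge1/T$ at some point $t_2$ of this interval.

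Since $1+g=\min\{R,1/W\}$ and $\dot W\ge-W$, we have $1+g(t_2-s)\ge e^{-s}/T$ for $s\ge0$. With $t_3=t_2-1$ it follows, for large $R$, that
\[
\ln X(t_3)\le\ln M+1-\frac{1-1/e}T\le-\Lambda,\qquad 0<t_0-t_3\le7\ln R.
\]
As $g>-1$, we have $X\le1$ on $[t_3-\Lambda,t_3]$.

This applies to every $t_0$ with $X(t_0)>A$. So, within any interval of length $\Lambda$, the set $\{X>A\}$ has diameter at most $7\ln R$. Consequently, the average of $X$ over any interval of length at least $\Lambda/2$ is at most
\begin{equation}\label{eq:avgX}
A+\frac{21M\ln R}\Lambda=O\big(R^{2-\delta}\ln^2R\big).
\end{equation}

\emph{Step 3: there are no peaks.} Suppose that $M>A$, and take $t_3$ as in Step~2. A complete solution cannot stay below $e^{-\Lambda/2}$ on $(-\infty,t_3]$, since $g$ would then exceed a positive constant on that half-line. So there is an interval $J=[t_4,t_3]$ on which $\ln X\le-\Lambda/2$, with equality at $t_4$. Its length is at least $\Lambda/2$.

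For $R\ge2$ we have $g\ge1-W$. Since $\int_Jg<0$, the average of $W$ over $J$ exceeds $1$. On the other hand, $X(t-s)\le e^{-\Lambda/4}$ for $t\in J$ and $s\le\Lambda/4$, while $\PR(\tau>\Lambda/4)\le8T^2$. By Fubini's theorem and \eqref{eq:avgX}, the same average is at most
\[
e^{-\Lambda/4}+O\big(R^{-\delta}\ln^4R\big).
\]
This is a contradiction for large $R$. Hence $X\le A$.

\emph{Step 4: contraction.} At the infimum of $X$ we have $1=W\le e\inf X+A\PR(\tau>1)\le e\inf X+AT$. So $X\ge1/(2e)$ for large $R$. With $\Delta=\sup|X-1|$, we obtain $|\dot X|\le X|1-W|/W\le2eA\Delta$. At an extremum realizing $\Delta$,
\[
\Delta=|X-W|\le\EX[\tau]\sup|\dot X|\le2eAT\Delta.
\]
For large $R$ this forces $\Delta=0$.
\end{proof}

\begin{remark}[Polynomial moments do not suffice]
Fix any $d>0$, and take $L=5R\ln R$ and $\epsilon=e^{-Rd/2}$. Then \eqref{eq:waves} holds for large $R$, and $\EX[w(\tau)]\to w(d)$ for every continuous $w$ with $w(s)=O(\exp(s^a))$ for some $a<1$. Hence no condition $\EX[w(\gamma\tau)]\le c$ with such a weight and with $c>w(0)$ can guarantee global stability for all $\mathcal R_0$. This accounts for the rapidly growing weight in \eqref{eq:M}.
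\end{remark}

\section{Conclusions}\label{sec:conc}
With a constant susceptible population, the threshold $\pi/(2\gamma)$ found in \cite{GRGL} by linearization is the exact global threshold of Rate Control with constant delay. The guarantee extends to every delay distribution satisfying \eqref{eq:M}, and it persists approximately when the susceptible population changes slowly.

For distributed delays, the spectral test and the mean delay can both miss large recurrent waves caused by a tail of late reports. Our examples require a large reproduction number, and we have not determined $\bar d(\mathcal R_0)$ for values typical of COVID-19. That question, and the global behavior of the control on hospital and intensive care occupancy, are not settled here.

\appendices
\section{Additional proofs}
Here we prove Proposition~\ref{prop:shape}. For the $n$th interval between zeros of $y$, put
\[
\zeta(t)=|\ln(1+y(t_n+t))|,\qquad\nu=\zeta(h),\qquad\ell=L-h,\qquad m=\max\{\ell,h\}.
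\]
Thus $\phi=e^\zeta-1\ge\zeta$ for even $n$, and $\phi=1-e^{-\zeta}$ for odd $n$. Let $\kappa=1.35>\alpha/u$. Set $k_n=\kappa$ for even $n$ and $k_n=1$ for odd $n$, including $n=-1$. As long as $-\beta\le y\le\alpha$, convexity and the inequality $-\ln(1-\beta)<0.968<h\beta$ give
\begin{equation}\label{eq:phizeta}
\phi\le k_n\zeta,\qquad\zeta\le h\phi.
\end{equation}

\subsection{Proof of part (i)}
We prove (i) together with the bound $-\beta\le y\le\alpha$, by induction. Suppose that $\phi$ has the stated behavior on $[0,h]$ and that $y(t_n+h)\in[-\beta,\alpha]$. This holds for $n=0$.

For $t>h$, and until the next zero, \eqref{eq:wright} gives $\zeta'(t)=-\phi(t-h)<0$. So $y$ remains in $[-\beta,\alpha]$. If there were no next zero, we would have $\zeta(2h)\ge\int_h^{2h}\phi>h\phi(2h)$, contradicting \eqref{eq:phizeta}. Hence $h<L<\infty$, and
\begin{equation}\label{eq:steps}
\zeta(t)=\int_{t-h}^{\ell}\phi\quad(h\le t\le L),\qquad
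\zeta_{n+1}'(t)=\phi(\ell+t)\quad(0\le t\le h).
\end{equation}
In particular, $y$ changes sign at $t_{n+1}$, the function $\phi_{n+1}$ is strictly increasing on $[0,h]$, and $\nu_{n+1}=\int_0^h\phi(L-s)\diff s$.

If $n$ is odd, then $\zeta'\ge-\beta$ on $[0,L]$. So $\phi(L-s)\le1-e^{-\beta s}$ and $\nu_{n+1}\le U(\beta)\le u$. If $n$ is even, then $\zeta'\ge-\alpha$ and $\zeta\le u$. So $\phi(L-s)\le\alpha\min\{1,\alpha s/u\}$ and $\nu_{n+1}\le\alpha h-u/2$, which means $\phi_{n+1}(h)\le B(u)\le\beta$. In both cases $y(t_{n+1}+h)\in[-\beta,\alpha]$. \hfill$\square$

\subsection{Estimates on the profile}
\begin{lemma}\label{lem:profile}
For every $n$:
\begin{enumerate}
\item[(a)] $\phi(t-h)\le\phi(t)$ whenever $h\le t\le\ell$.
\item[(b)] On $[m,L]$, both $f=\zeta$ and $f=1-e^{-\zeta}$ satisfy $f(t)\ge f(m)(L-t)/(L-m)$.
\item[(c)] On $[0,h]$ we have $\zeta'\le2k_{n-1}\nu/h$. If $n\ge1$, we also have $\nu-\zeta\le4\zeta'$ there.
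\item[(d)] $\ell\ge1.13$ if $n$ is even, and $\ell\ge1.29$ if $n$ is odd.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) If $\phi(t-h)>\phi(t)$, the unimodality of $\phi$ and \eqref{eq:steps} give $\zeta(t)\ge\int_{t-h}^t\phi>h\phi(t)$. This contradicts \eqref{eq:phizeta}.

(b) On $[m,L]$ the function $-\zeta'(t)=\phi(t-h)$ is unimodal, with mean value $\zeta(m)/(L-m)$. Its final value $\phi(\ell)$ is at least this mean. For $\ell\le h$ this follows from monotonicity, and for $\ell>h$ it is the inequality $\zeta(\ell)\le h\phi(\ell)$. So the set where $-\zeta'$ is at least its mean is an interval ending at $L$. The difference between $\zeta$ and its chord therefore first increases and then decreases. It vanishes at both ends, so it is nonnegative. The claim for $1-e^{-\zeta}$ follows from the concavity of $1-e^{-x}$.

(c) For $n=0$ we have $\zeta'\le\beta<2u/h$. We now prove the claim for the index $n+1$. Let $\psi(s)=\phi(L-s)$ for $0\le s\le h$. Its maximum is $\phi(m)$, and $\zeta_{n+1}'(t)=\psi(h-t)$. By (b), together with $\zeta\le\phi\le\kappa\zeta$ when $n$ is even,
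\[
\psi(s)\ge\frac{\phi(m)}{k_n}\,\frac s{L-m}\qquad(0\le s\le L-m).
\]
The range $L-m<s\le h$ occurs only if $\ell<h$. There, since $\nu=\int_0^\ell\phi$,
\[
\psi(s)\ge\phi(\ell)\ge\frac\nu\ell\ge\frac{\phi(m)}{k_nh}.
\]
As $1<h<2$, these two bounds imply
\[
\nu_{n+1}=\int_0^h\psi\ge\frac{h\,\phi(m)}{2k_n},\qquad
\int_0^s\psi\le s\,\phi(m)\le k_nh^2\psi(s)\le4\psi(s).
\]
The first inequality gives $\zeta_{n+1}'\le2k_n\nu_{n+1}/h$. The second, with $s=h-t$, gives $\nu_{n+1}-\zeta_{n+1}\le4\zeta_{n+1}'$.

(d) By \eqref{eq:phizeta} and (c),
\[
1=\frac1\nu\int_0^\ell\phi\le k_n\int_0^\ell\min\{1,\,2k_{n-1}t/h\}\diff t.
\]
If $\ell\le h/(2k_{n-1})$, the right side is at most $\kappa h/4<1$, which is impossible. So the integral equals $\ell-h/(4k_{n-1})$, and $\ell\ge1/k_n+h/(4k_{n-1})$. This bound is $1.133\ldots$ for even $n$ and $1.290\ldots$ for odd $n$.
\end{proof}

\subsection{Proof of part (ii)}
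We have $V'(\Phi)=\sg\,\Phi''/\Phi'$, and $\sg\Phi$ is increasing. So it suffices to show that $\Phi''/\Phi'$ is nonincreasing. By \eqref{eq:arc}, this means that $y+\dot y/y$ is nonincreasing between consecutive zeros of $y$.

On $(0,h_0)$ this function equals $y+\beta+\beta/y$, which decreases because $y^2\le\alpha^2<\beta$. At $h_0$ it jumps down to $\alpha$, and it keeps that value up to $h$. From then on $\dot y$ is continuous and piecewise $C^1$, with $\dot y(h)=0$.

To treat all times after $h$, fix $n\ge0$ and $t\in(0,L)$, and put
\[
c=y(t_n+t),\qquad b=y(t_n+t+h),\qquad q=|c|=\phi(t).
\]
Since $\dot b=-(1+b)c$, wherever $b\ne0$ and $\dot c$ exists we have
\[
\frac{\mathrm d}{\mathrm dt}\Big(b+\frac{\dot b}b\Big)=-\frac{1+b}{b^2}\,D,\qquad D=c^2+cb^2+b\dot c.
\]
We must show that $D\ge0$. Note that $\dot c=\sg\phi'$ and $\phi'=(1+c)\zeta'$. By \eqref{eq:steps},
\[
b=\sg\phi(t+h)\ \text{ if }t\le\ell,\qquad
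-\sg\ln(1+b)=\int_\ell^t\phi\ \text{ if }t\ge\ell.
\]

\emph{Case 1: $h\le t\le\ell$.} Here $b$ and $c$ have the same sign and $|b|\le|c|$. By Lemma~\ref{lem:profile}(a), $b\dot c=-(1+c)|b|\phi(t-h)\ge-(1+c)bc$. Therefore
\[
D\ge c^2+cb^2-(1+c)bc=c(c-b)(1-b)\ge0.
\]

\emph{Case 2: $\ell\le t\le h$.} Here $b\dot c=-(1+c)|b|\zeta'$. Monotonicity of $\phi$ gives $\nu\le\ell q$ and $|\ln(1+b)|\le(h-\ell)q$. We use Lemma~\ref{lem:profile}(c) and (d).

If $n$ is even, then $b\le0$, so $|b|\le(h-\ell)q$. Also $\zeta'\le2\nu/h$ and $(1+q)\nu\le(\ell+u)q$. Hence
\[
(1+q)|b|\zeta'\le\frac2h(h-\ell)(\ell+u)\,q^2\le0.96\,q^2,
\]
since the coefficient is decreasing for $\ell\ge1.13$. As $cb^2\ge0$, we get $D\ge0$.

If $n$ is odd, then $0\le b\le\kappa(h-\ell)q\le q$ and $\zeta'\le2\kappa\ell q/h$. Hence, since $\ell\ge1.29$,
\[
b\zeta'\le\frac{2\kappa^2}h\,\ell(h-\ell)\,q^2\le0.85\,q^2.
\]
So $D=q^2-qb^2-(1-q)b\zeta'\ge q^2-q^3-(1-q)q^2=0$.

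In the remaining cases, $t\le\min\{\ell,h\}$ or $t\ge m$, we have $b\dot c=|b|\,|\phi'|$. For even $n$ all three terms of $D$ are then nonnegative. So we assume that $n$ is odd, in which case
\[
D=q^2-qb^2+|b|P,\qquad P=|\phi'(t)|.
\]

\emph{Case 3: $n$ odd and $t\le\min\{\ell,h\}$.} By Lemma~\ref{lem:profile}(c),
\[
4P\ge e^{-\zeta}(\nu-\zeta)\ge e^{-\zeta}-e^{-\nu}=\phi(h)-q\ge|b|-q.
\]
Since $|b|\le\beta<3/4$, we obtain
\[
D\ge q^2-\tfrac34q|b|+\tfrac14|b|(|b|-q)=(q-|b|/2)^2\ge0.
\]

\emph{Case 4: $n$ odd and $t\ge m$.} Here $0\le b\le\alpha<1$ and $P=(1-q)\phi(t-h)$. If $t\ge2h$, then $P\ge(1-q)q$, and so $D\ge q(1-b)(q+b)\ge0$.

Let $t\le2h$. Then $-\phi'\le P$ on $[\ell,t]$. Indeed, $\phi'\ge0$ before $h$, while on $[h,t]$ both factors of $-\phi'=(1-\phi)\,\phi(\cdot-h)$ are nondecreasing. With $v=t-\ell\in[0,h]$, it follows that
\[
b\le\kappa\ln(1+b)=\kappa\int_\ell^t\phi\le\kappa qv+\frac{\kappa Pv^2}2.
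\]
Moreover $q\le\zeta(t)\le\beta(h-v)$, so $\kappa^2qv^2\le4\kappa^2\beta h^3/27<0.65$. Consequently
\[
b\le\sqrt q+\frac P{2q}\le\frac{P+\sqrt{P^2+4q^3}}{2q}.
\]
The right side is the positive root of $x\mapsto q^2+Px-qx^2$. Hence $D\ge0$. \hfill$\square$

\subsection{Proof of part (iii)}
Let $Q(t)=e^t|\Phi'(t)|$. Thus $Q=0$ for $t\le0$, and $Q=e^t\Phi\phi$ on $[0,L]$. The function $e^t\Phi$ is increasing, so $Q$ is nondecreasing up to $h$. If $\ell>h$, then on $[h,\ell]$ Lemma~\ref{lem:profile}(a) gives
\[
\frac{Q'}Q=1+\sg\phi+\frac{\phi'}\phi=(1+\sg\phi)\Big(1-\frac{\phi(t-h)}{\phi(t)}\Big)\ge0.
\]
Hence $Q$ is nondecreasing on $(-\infty,m]$.

The ratio $Q/(1-e^{-\zeta})$ equals $e^t\Phi$ for odd $n$ and $e^{t+\zeta}\Phi$ for even $n$. It is increasing in both cases; for even $n$ we use that $\Phi$ is increasing and $\zeta'\ge-\alpha>-1$. By Lemma~\ref{lem:profile}(b) and $L-m\le h$,
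\begin{equation}\label{eq:Q}
Q(t)\ge Q(m)\,\frac{L-t}h\qquad(m\le t\le L).
\end{equation}

Fix $\theta\in[h,L]$, and note that $\theta-h\le m$. For $s>h$, monotonicity gives
\[
Q(\theta-s)\le Q(\theta-h)\le\frac sh\,Q(\theta-h).
\]
For $0\le s<h$ we have the reverse bound $Q(\theta-s)\ge(s/h)\,Q(\theta-h)$. It follows from monotonicity if $\theta-s\le m$. Otherwise it follows from \eqref{eq:Q}, because $L-\theta+s\ge s$ and $Q(m)\ge Q(\theta-h)$.

The function $H(s)=-\sg\,\Phi(\theta-s)$ has derivative $H'(s)=e^{s-\theta}Q(\theta-s)$. It therefore satisfies the hypothesis of Lemma~\ref{lem:avg} with $K=e^{-\theta}Q(\theta-h)/h$. The conclusion $\EX[H(\tau)]\le H(h)$ is statement (iii). \hfill$\square$

\end{document}
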